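# SAMPLING BETTER BY FINISHING SOONER: A SHORT PROOF THAT EVERY SIR CANDIDATE IMPROVES FIDELITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study of power sampling proves that each extra candidate brings sampling importance resampling (SIR) strictly closer to its target in total variation, unless the sampler is already exact (Anonymous, 2026). That proof rests on a leave-one-out identity, symmetrized over pairs of candidates. We give a proof that needs no such calculation. When SIR is run as a race of exponential clocks, its output distribution is the target tilted by the winning time, averaged over that time. An extra candidate can only make the race finish sooner, which weakens the tilt. This observation yields the full theorem and its extensions to other divergences and to failure probabilities. It also shows that the total variation error is log-convex in the number of candidates.

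## 1 INTRODUCTION

Many inference-time methods for language models aim at a distribution that is known only up to normalization. Power sampling, for example, targets a power of the model's distribution over complete responses (Karan & Du, 2026). SIR approximates such a target by drawing $N$ candidates and choosing one in proportion to its importance weight.

It is classical that SIR becomes exact as $N\to\infty$. The main theorem of Anonymous (2026) says more: the total variation (TV) error falls strictly at every step from $N$ to $N+1$. The authors use this to show that a more faithful sampler can be a worse problem solver.

The obstacle in proving the theorem is that each selection probability is divided by the random total weight of the pool, and this denominator changes with $N$. We avoid it by giving each candidate a random finishing time and conditioning on the times. The pool size then enters only through the minimum of $N$ independent random variables.

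This paper makes three contributions.

- We prove the theorem in full, including strictness, convergence and the case of equal weights, from one representation of the SIR output (Section 5.1). The whole proof is Appendix A.1.
- We recover the accompanying results on convex divergences and failure probabilities (Section 5.2).
- We show that each candidate removes strictly less TV error than the one before it (Section 5.3).

## 2 RELATED WORK

**Fidelity of SIR.** Skare et al. (2003) and Deligiannidis et al. (2024) study the asymptotic error of SIR. The only earlier proof of strict monotonicity in $N$ that we know is that of Anonymous (2026, Appendix A.1). Kurennoy et al. (2026) and Shin et al. (2026) compare SIR with other samplers at a common budget. All three of these 2026 papers turn an ordering of selected weights into an ordering of divergences, using a likelihood ratio that is monotone in the weight. We keep that closing step and simplify what precedes it.

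**Races.** Sampling by competing exponential clocks, equivalently the Gumbel-max trick, is standard (Maddison, 2016). Theis & Yosri (2022) and Phan et al. (2024) implement importance resampling this way. The closest precedent for our argument is Proposition 1 of Shin et al. (2026), which concerns a different sampler driven by uniform noise. They show that, given the winning score, its output follows a truncated target, and that the budget affects only the distribution of that score. Our representation is the counterpart for exponential clocks. The same tilted distribution is familiar from frailty models, where it describes the individuals who die at a given age (Vaupel et al., 1979; Hougaard, 1984). Our contribution is to use these devices to prove monotonicity in $N$. Our proofs assume no result from the cited papers.

## 3 PRELIMINARIES

**Notation.** Throughout, $\Omega$ is a finite set of responses, $q>0$ is a proposal distribution on $\Omega$, and $\rho:\Omega\to(0,\infty)$ is a weight function. The target is $\pi(y)=q(y)\rho(y)/\mathbb E_q[\rho]$. For a distribution $\mu$ on $\Omega$,

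$$\mathsf{TV}(\mu,\pi)=\frac12\sum_y|\mu(y)-\pi(y)|=\max_{A\subseteq\Omega}\{\pi(A)-\mu(A)\},$$

and the set $\{y:\mu(y)<\pi(y)\}$ attains the maximum.

**The sampler.** SIR draws $Y_1,\dots,Y_N$ independently from $q$ and returns $Y_j$ with probability $\rho(Y_j)/\sum_{i\le N}\rho(Y_i)$. We write $\mu_N$ for the distribution of the returned response.

**Tilted targets.** For $t\ge0$, let

$$\pi_t(y)=\frac{\pi(y)e^{-t\rho(y)}}{C(t)},\qquad C(t)=\sum_z\pi(z)e^{-t\rho(z)}.$$

Thus $\pi_0=\pi$, and a larger $t$ penalizes heavy responses more.

## 4 MOTIVATION: WHAT A FINISHING TIME REVEALS

The response tree of Anonymous (2026, Section 5.2) shows the mechanism with only two weights. A candidate is incorrect with probability $3/52$, in which case its weight is $16$. Otherwise it is correct and has weight $1$.

Let each candidate finish after an exponential time whose rate is its weight. By Bayes' rule, a candidate that finishes at time $t$ is incorrect with probability

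$$\frac{3\cdot16e^{-16t}}{3\cdot16e^{-16t}+49e^{-t}}=\frac{48}{48+49e^{15t}}.$$

As $t$ falls to zero, this rises to $48/97$, which is the failure probability of the target. SIR amounts to returning the first finisher. A larger pool has an earlier first finisher, so the failure probability of SIR climbs steadily toward that of the target.

> **Takeaway 1.** The earlier a candidate finishes, the more it resembles a draw from the target.

## 5 FIDELITY AND POOL SIZE: SIR AS A RACE

### 5.1 EARLIER FINISH, SMALLER ERROR

The following statement is Theorem 1 of Anonymous (2026).

**Theorem 1.** *If $\rho$ is not constant, then for every $N\ge1$,*

$$0<\mathsf{TV}(\mu_{N+1},\pi)<\mathsf{TV}(\mu_N,\pi),$$

*and $\mathsf{TV}(\mu_N,\pi)\to0$ as $N\to\infty$. If $\rho$ is constant, then $\mu_N=q=\pi$ for all $N$.*

The proof in Appendix A.1 shows that $\mu_N=\mathbb E[\pi_{\tau_N}]$, where $\tau_N$ is the winning time among $N$ candidates. The earlier proof establishes three facts by three separate arguments. All three can be read off this one formula (Table 1).

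*Table 1: The facts behind Theorem 1 and how each proof obtains them.*

| Fact | Anonymous (2026) | From $\mu_N=\mathbb E[\pi_{\tau_N}]$ |
|---|---|---|
| Heavy responses gain mass with $N$ | Leave-one-out averaging, then a pairwise rational identity | $\tau_{N+1}\le\tau_N$ |
| $\mu_N/\pi$ decreases with the weight | Exchangeability formula for $\mu_N$ | $e^{-t\rho}$ decreases with $\rho$ |
| $\mu_N\to\pi$ | Strong law of large numbers | $\tau_N\to0$ |

### 5.2 OTHER DIVERGENCES AND FAILURE EVENTS

Anonymous (2026) accompany the theorem with two extensions, which we also recover. For a convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, write $D_\varphi(\mu\|\pi)=\sum_y\pi(y)\varphi(\mu(y)/\pi(y))$.

**Corollary 2 (Divergences and failures).** *Suppose $\rho$ is not constant, and let $N\ge1$.*

*(a) $D_\varphi(\mu_{N+1}\|\pi)\le D_\varphi(\mu_N\|\pi)$, with strict inequality if $\varphi$ is strictly convex. These divergences tend to zero.*

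*(b) Let $\mathcal F\subseteq\Omega$. If $w\mapsto q(\mathcal F\mid\rho=w)$ is non-decreasing and non-constant on $\rho(\Omega)$, then $\mu_N(\mathcal F)<\mu_{N+1}(\mathcal F)<\pi(\mathcal F)$.*

The strict case of (a) includes forward KL, reverse KL, $\chi^2$ and squared Hellinger divergence. The proof is in Appendix A.2.

### 5.3 A FURTHER CONSEQUENCE: DIMINISHING RETURNS

The tail probability of $\tau_N$ is an $N$th power. This constrains the shape of the error curve as well as its direction.

**Corollary 3 (Log-convex error).** *Suppose $\rho$ is not constant, and set $d_N=\mathsf{TV}(\mu_N,\pi)$. For $N\ge2$,*

$$d_N^2\le d_{N-1}d_{N+1}\qquad\text{and}\qquad d_N-d_{N+1}<d_{N-1}-d_N.$$

Appendix A.3 derives this from the Cauchy–Schwarz inequality.

> **Takeaway 2.** Every candidate improves fidelity, and each improves it less than the last.

## 6 CONCLUSION

We viewed SIR as a race and conditioned on the finishing times. This expressed the output as a randomly tilted target and reduced the comparison of pool sizes to the fact that a minimum over more terms is smaller. The argument relies on independent candidates. A natural next question is whether it has an analogue for samplers that resample during generation.

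## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been formally verified.

## A PROOFS

### A.1 THE RACE PROOF OF THEOREM 1

**The race.** Draw independent pairs $(Y_i,T_i)$, $i\ge1$, where $Y_i\sim q$ and, given $Y_i$, the time $T_i$ is exponential with rate $\rho(Y_i)$. Let $\tau_N=\min_{i\le N}T_i$. Ties have probability zero. Given the candidates, index $j\le N$ attains this minimum with probability

$$\int_0^\infty\rho(Y_j)\,e^{-t\sum_{i\le N}\rho(Y_i)}\,dt=\frac{\rho(Y_j)}{\sum_{i\le N}\rho(Y_i)},$$

so the winner has distribution $\mu_N$.

Now condition on the times instead. The pairs are independent with density $q(y)\rho(y)e^{-t\rho(y)}$, so $Y_i$ has conditional distribution $\pi_{T_i}$. The times determine the winning index, and therefore

$$\mu_N=\mathbb E[\pi_{\tau_N}].\tag{1}$$

Since $\mathbb P(\tau_N>t)=\mathbb P(T_1>t)^N\to0$ for every $t>0$, and $\pi_t$ is bounded and continuous in $t$, we get $\mu_N\to\pi_0=\pi$. If $\rho$ is constant, then $\pi_t=\pi=q$ for all $t$, so $\mu_N=\pi=q$. Assume from now on that $\rho$ is not constant.

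**Heavy responses gain mass.** Let $A=\{y:\rho(y)>c\}$ be neither empty nor all of $\Omega$. In the odds

$$\frac{\pi_t(A)}{1-\pi_t(A)}=\frac{\sum_{y\in A}\pi(y)e^{-t(\rho(y)-c)}}{\sum_{y\notin A}\pi(y)e^{t(c-\rho(y))}},$$

the numerator strictly decreases with $t$ and the denominator does not decrease. Hence $\pi_t(A)$ strictly decreases. We have $0<\tau_{N+1}\le\tau_N$ almost surely, and $\tau_{N+1}<\tau_N$ with probability $1/(N+1)$ by symmetry. So (1) gives

$$\mu_N(A)<\mu_{N+1}(A)<\pi(A).\tag{2}$$

**The error falls.** By (1), the ratio $\mu_{N+1}(y)/\pi(y)=\mathbb E[e^{-\tau_{N+1}\rho(y)}/C(\tau_{N+1})]$ is a strictly decreasing function of $\rho(y)$. Hence $\mu_{N+1}\ne\pi$, and $A=\{y:\mu_{N+1}(y)<\pi(y)\}$ is a non-empty proper subset of the form $\{\rho>c\}$. By (2),

$$0<\mathsf{TV}(\mu_{N+1},\pi)=\pi(A)-\mu_{N+1}(A)<\pi(A)-\mu_N(A)\le\mathsf{TV}(\mu_N,\pi).\qquad\square$$

### A.2 DIVERGENCES AND FAILURE EVENTS

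**Proof of Corollary 2.** The deductions from (2) follow those of Anonymous (2026). Let $g$ be non-decreasing and non-constant on $\rho(\Omega)$. Then $g(\rho)$ is a constant plus a non-empty positive combination of indicators of sets covered by (2), so

$$\mathbb E_{\mu_N}[g(\rho)]<\mathbb E_{\mu_{N+1}}[g(\rho)]<\mathbb E_\pi[g(\rho)].\tag{3}$$

For (a), write $\mu_{N+1}/\pi=r(\rho)$, where $r$ is strictly decreasing by Appendix A.1. Let $\varphi'$ be the right derivative of $\varphi$ and set $g=-\varphi'\circ r$, which is non-decreasing. The supporting line of $\varphi$ at each point $r(\rho(y))$ gives

$$D_\varphi(\mu_N\|\pi)-D_\varphi(\mu_{N+1}\|\pi)\ge\mathbb E_{\mu_{N+1}}[g(\rho)]-\mathbb E_{\mu_N}[g(\rho)].$$

The right side is zero if $g$ is constant, and positive otherwise by (3). Strict convexity of $\varphi$ makes $g$ non-constant. The limit follows from $\mu_N\to\pi$ and the continuity of $\varphi$ at $1$.

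For (b), take $g(w)=q(\mathcal F\mid\rho=w)$. For each $\nu\in\{\mu_N,\mu_{N+1},\pi\}$, the ratio $\nu/q$ depends only on the weight, so $\nu(\mathcal F)=\mathbb E_\nu[g(\rho)]$. Now apply (3). $\square$

### A.3 DIMINISHING RETURNS

**Proof of Corollary 3.** Fix $N\ge2$, and let $A=\{y:\mu_N(y)<\pi(y)\}$ and $a(t)=\pi(A)-\pi_t(A)$. The function $a$ is smooth with $a(0)=0$, and it is increasing by Appendix A.1. Put $L(t)=\mathbb P(T_1>t)$. For every $n\ge1$, equation (1) and Tonelli's theorem give

$$b_n:=\pi(A)-\mu_n(A)=\mathbb E[a(\tau_n)]=\int_0^\infty a'(t)L(t)^n\,dt.$$

Here $0\le b_n\le d_n$ and $b_N=d_N$. By the Cauchy–Schwarz inequality,

$$d_N^2=b_N^2\le b_{N-1}b_{N+1}\le d_{N-1}d_{N+1}.$$

Theorem 1 gives $d_{N-1}\ne d_{N+1}$, so $2d_N\le2\sqrt{d_{N-1}d_{N+1}}<d_{N-1}+d_{N+1}$. $\square$
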